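# Reweighted Random Masking for Prediction on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many features must be read at test time to evaluate a bounded model with low-order interactions, such as an ensemble of shallow trees. For a model with $N$ features, interaction order $k$ and values in $[-1,1]$, we construct an unbiased estimator, called reweighted random masking (RRM). It reaches mean squared error $\varepsilon^2$ on every input after reading $O(k^2\varepsilon^{-2/k}N^{1-1/k})$ features. The features may range over arbitrary sets, and the bound does not depend on these sets or on the number and sizes of the terms of the model. We prove a lower bound that matches up to a factor $O(k^3)$, so the optimal budget is determined up to a constant for each fixed $k$. RRM reads features in $k$ adaptive rounds, and with one round fewer a linear budget is necessary. For explicitly given models of fixed order, we also give a polynomial-time predictor that reads $N^{1-\Omega(1/k)}$ features.

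## 1 Introduction

In many learning systems, the main cost of a prediction is acquiring the features of the test point. A feature may be a medical test, a sensor reading or the output of another model. This has led to the study of predictors that choose adaptively which features to observe, including active classifiers [1], cost-sensitive boosting [2] and feature-budgeted random forests [3]. A basic question is how much accuracy must be lost when only $B$ of the $N$ features can be read.

For linear predictors the answer comes from importance sampling, as used by Cesa-Bianchi, Shalev-Shwartz and Shamir [4]. If $\|w\|_1\le 1$ and $x\in[-1,1]^N$, then sampling $B$ features with probabilities proportional to $|w_i|$ estimates $\langle w,x\rangle$ with variance at most $1/B$. It is also shown in [4] that some loss is unavoidable at test time, even when the optimal predictor is known.

A standard step beyond linearity is to allow interactions of order $k$,

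$$
f(x)=\sum_{|S|\le k}f_S(x_S),\qquad x\in\Omega=\Omega_1\times\cdots\times\Omega_N. \tag{1}
$$

This form covers boosted trees of depth $k$ [5], additive models with pairwise interactions [6], factorization machines [7] and polynomial kernel predictors. We assume only that $|f|\le1$ on $\Omega$. Sampling the terms of (1) gives a budget of order $k\varepsilon^{-2}(\sum_S\|f_S\|_\infty)^2$. This can exceed $N$, because the terms may cancel or may be active on different inputs.

The closest earlier results concern binary features, where (1) is a polynomial of degree $k$. Aaronson and Ambainis [8] conjectured that $O(N^{1-1/k})$ queries suffice in that case, and asked whether their results extend beyond the Boolean setting. Their proof for block-multilinear polynomials was later found to be flawed [9]. Bravyi et al. [10] proved the bound $O(k\varepsilon^{-2/k}N^{1-1/k})$ for polynomials that are amplitudes of $k$-query quantum circuits. Bansal and Sinha [11] and Sherstov, Storozhenko and Wu [12] proved lower bounds of $N^{1-1/k}/\mathrm{poly}(k,\log N)$ at accuracy $2^{-\Theta(k)}$. Much smaller budgets suffice on most points of the uniform cube [13, 14], but those guarantees do not apply to a general data distribution.

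The usual encodings do not transfer bounds from binary features to categorical or real ones. Writing a $q$-valued feature in binary can multiply the degree by $\log_2 q$. One-hot encoding multiplies the number of variables by $q$ and can destroy boundedness. For example, $\sum_{j=2}^N \mathbb 1[x_1=j]\,x_j$ is bounded by one when $x_2,\dots,x_N\in\{-1,1\}$, but it reaches $N-1$ once the indicators become free variables. The underlying difficulty is that the importance of an unread feature depends on its own unknown value. We know of no earlier sublinear bound that is independent of the feature domains, even for $k=2$.

We make three contributions. First, we show that the optimal budget $B^*(N,k,\varepsilon)$ over arbitrary feature domains satisfies

$$
\frac{c}{k}\min\{N,\varepsilon^{-2/k}N^{1-1/k}\}\ \le\ B^*(N,k,\varepsilon)\ \le\ Ck^2\min\{N,\varepsilon^{-2/k}N^{1-1/k}\} \tag{2}
$$

for $N\ge4k$ and $0<\varepsilon\le1/8$, where $c,C>0$ are absolute constants. The upper bound rests on a factorization lemma, which gives one sampling distribution that is good for all values of the unread features. The lower bound has no logarithmic loss and holds for tree ensembles. Second, we show that for fixed $k$ a sublinear budget requires exactly $k$ rounds of adaptivity. Third, we give a polynomial-time predictor whose budget has exponent $1-2/(3k+1)$, again independently of the domains.

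Section 2 sets up interaction models and proves the factorization lemma. RRM is defined and analyzed in section 3, and the polynomial-time predictor follows in section 4. Section 5 contains the lower bounds, and section 6 gives concluding remarks.

## 2 Interaction models

We write $[N]=\{1,\dots,N\}$ and assume $1\le k\le N$. For $S\subseteq[N]$, the restriction of $x$ to $S$ is $x_S$. For real vectors we put $z^S=\prod_{i\in S}z_i$ and $\lambda(S)=\sum_{i\in S}\lambda_i$, and $\mathbf 1$ is the all-ones vector. The mixed partial derivative in the variables of $S$ is $\partial_S$.

An *array of level $j$* is a family of real numbers $A=(A_S)_{|S|=j}$. An example is $\nabla^jg(z)=(\partial_Sg(z))_{|S|=j}$. For a positive vector $w$ we use the norms

$$
\|A\|_*=\sum_{i=1}^N\Big(\sum_{S\ni i}A_S^2\Big)^{1/2},\qquad \|A\|_w^2=\sum_{|S|=j}\frac{A_S^2}{w^S}.
$$

Both are nondecreasing in each $|A_S|$, and the second is nonincreasing in $w$. We use the following classical facts.

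**Proposition 1.**

(a) (Chebyshev, Markov [15]) If a univariate polynomial $\phi$ of degree at most $k$ satisfies $|\phi|\le1$ on $[-1,1]$, then $|\phi(t)|\le(2t)^k$ for $t\ge1$, and $|\phi'(1)|\le k^2$.

(b) (Hypercontractivity [16, Chapter 9]) A polynomial $p$ of degree at most $d$ in independent uniform signs satisfies $(\mathbb Ep^2)^{1/2}\le e^d\,\mathbb E|p|$ and $\mathbb Ep^4\le9^d(\mathbb Ep^2)^2$.

(c) (Chernoff [17, Chapter 4]) A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$, and $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

### 2.1 Budgeted predictors

A *bounded model of order $k$* is a function $f:\Omega\to[-1,1]$ of the form (1), where the $\Omega_i$ are arbitrary nonempty sets. A *predictor with budget $B$* knows $f$ and may use randomness. It reads at most $B$ coordinates of an unknown $x\in\Omega$ on every run, and outputs a number $\hat f(x)$. In each *round* it reads a set of coordinates, chosen from the results of the earlier rounds.

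We define $B^*(N,k,\varepsilon)$ as the least $B$ such that every bounded model of order $k$ with $N$ features has a predictor with budget $B$ and

$$
\mathbb E\big(\hat f(x)-f(x)\big)^2\le\varepsilon^2\qquad\text{for every }x\in\Omega .
$$

### 2.2 Mask polynomials

Fix a reference point $o\in\Omega$. For $z\in\{0,1\}^N$, let $g_x(z)$ be the value of $f$ at the point with coordinates $x_i$ where $z_i=1$ and $o_i$ where $z_i=0$. Extend $g_x$ multilinearly to $\mathbb R^N$. By (1), its degree is at most $k$, and so

$$
g_x(z)=\sum_{|U|\le k}c_U(x_U)z^U,\qquad \partial_Sg_x(z)=\sum_{U\supseteq S}c_U(x_U)z^{U\setminus S}. \tag{3}
$$

Here $c_U$ depends only on $x_U$, because it is an alternating sum of values $g_x(z)$ with $z$ supported in $U$. Moreover, $g_x(\mathbf 1)=f(x)$ and $|g_x|\le1$ on $[0,1]^N$.

Formula (3) gives the following *locality property*. Suppose that $x$ has been read on a set $I$ containing the support of $z$, and let $Y=\{y\in\Omega:y_I=x_I\}$. Then $Y$ is a product set, and on $Y$ the function $y\mapsto\partial_Sg_y(z)$ depends only on $y_S$. In particular, $g_x(z)$ is known to the predictor.

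For the true input $x$, write $D_S=\partial_Sg_x(\mathbf 1)$ and $D^j=\nabla^jg_x(\mathbf 1)$. Let $\xi$ have independent coordinates with mean one and finite variance. Taylor's formula gives $\partial_Sg_x(\xi)=\sum_{U\supseteq S}D_U(\xi-\mathbf 1)^{U\setminus S}$. These monomials are orthogonal, and hence

$$
\mathbb E\,\partial_Sg_x(\xi)=D_S,\qquad \operatorname{Var}\big(\partial_Sg_x(\xi)\big)=\sum_{U\supsetneq S}D_U^2\prod_{i\in U\setminus S}\operatorname{Var}(\xi_i). \tag{4}
$$

The next lemma is a variant of Littlewood's mixed-norm inequality, with the standard proof. See [18] for related bounds on sums of square roots of influences. Throughout the paper, $K=44^k$.

**Lemma 2.** For $y\in\Omega$, $R\ge1$, $z\in[0,R]^N$ and $1\le j\le k$,

$$
\|\nabla^jg_y(z)\|_*\le KR^{k-j}.
$$

*Proof.* For $u\in[-R,2R]^N$, the polynomial $t\mapsto g_y\big(\tfrac12\mathbf 1+\tfrac{t}{4R}(u-\tfrac12\mathbf 1)\big)$ is bounded by one on $[-1,1]$. Proposition 1(a) at $t=4R$ gives $|g_y(u)|\le(8R)^k$. Thus $h(\sigma)=g_y(z+R\sigma)$ is bounded by $(8R)^k$ on $[-1,1]^N$.

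Fix $\sigma\in\{-1,1\}^N$ and $I\subseteq[N]$. Multiply the coordinates of $\sigma$ in $I$ by $t$, and apply Markov's inequality to the resulting polynomial in $t$. This gives $|\sum_{i\in I}\sigma_i\partial_ih(\sigma)|\le k^2(8R)^k$. Treating the positive and the negative terms separately, we obtain $\sum_i|\partial_ih(\sigma)|\le2k^2(8R)^k$.

The coefficient of $\sigma^S$ in $h$ is $R^{|S|}\partial_Sg_y(z)$. For uniform $\sigma$, Parseval's identity and Proposition 1(b) therefore give

$$
R^j\|\nabla^jg_y(z)\|_*\le\sum_i\big(\mathbb E(\partial_ih)^2\big)^{1/2}\le e^{k-1}\,\mathbb E\sum_i|\partial_ih|\le2k^2e^{k-1}(8R)^k .
$$

The claim follows from $2k^2/e\le2^k$ and $16e<44$. ∎

### 2.3 A factorization lemma

For a single array, good sampling weights can be read off from the terms of $\|A\|_*$. We need one set of weights that works for the arrays generated by all possible values of the unread features. The next lemma provides such weights, with no dependence on the number of those values. Its form is in the spirit of Maurey's factorization theorems [19]. Its proof combines different inputs by correlated rounding with exponential clocks [20, 21, 22].

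**Lemma 3.** Let $Y=Y_1\times\cdots\times Y_N$ be nonempty, and let $j\ge1$ and $a,b>0$. For $y\in Y$, let $H(y)$ be an array of level $j$ such that $H_S(y)$ depends only on $y_S$ and $\|H(y)\|_*\le b$. Call an array $A$ *admissible* if $\|A\|_*\le a$ and there is a $y\in Y$ with $0\le A_S\le|H_S(y)|$ for all $S$. Then there is a positive probability vector $\lambda$ on $[N]$ such that

$$
\sum_{|S|=j}\frac{A_S^2}{\lambda(S)}\le2jab\qquad\text{for every admissible }A. \tag{5}
$$

*Proof.* Take admissible arrays $A^1,\dots,A^n$ with witnesses $y^1,\dots,y^n$, and positive probabilities $\mu_1,\dots,\mu_n$. Put $m_S=\sum_t\mu_t(A_S^t)^2$, and omit the sets with $m_S=0$ from all sums involving $\lambda$. We first show that

$$
\Phi:=\min_\lambda\sum_S\frac{m_S}{\lambda(S)}\le jab, \tag{6}
$$

where the minimum is over all probability vectors. We may assume that some $m_S$ is positive. The minimum is then attained, $0<\Phi<\infty$, and a minimizer $\lambda$ has $\lambda(S)>0$ whenever $m_S>0$.

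The derivative of the objective along the segment from $\lambda$ to the $i$-th unit vector is $\Phi-\sum_{S\ni i}m_S/\lambda(S)^2$, and it is nonnegative. Consequently,

$$
p_i^t:=\frac{\mu_t}{\Phi}\sum_{S\ni i}\frac{(A_S^t)^2}{\lambda(S)^2}\qquad\text{satisfies}\qquad\sum_tp_i^t\le1\quad\text{for every }i. \tag{7}
$$

For each $t$, assign every set $S$ with $A_S^t>0$ to one element $i\in S$ that minimizes $p_i^t$. This minimum is positive. Let $\mathcal S_i^t$ be the family of sets assigned to $i$, and put $\beta_i^t=\big(\sum_{S\in\mathcal S_i^t}(A_S^t)^2\big)^{1/2}$. Then $\sum_i\beta_i^t\le\|A^t\|_*\le a$. Two applications of the Cauchy–Schwarz inequality give

$$
\Phi=\sum_{t,i}\mu_t\sum_{S\in\mathcal S_i^t}\frac{(A_S^t)^2}{\lambda(S)}
\le\sqrt\Phi\sum_{t,i}\beta_i^t\sqrt{\mu_tp_i^t}
\le\sqrt\Phi\Big(\sum_{t,i}\mu_t\beta_i^t\Big)^{1/2}\Big(\sum_{t,i}p_i^t\beta_i^t\Big)^{1/2}.
$$

It follows that

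$$
\Phi\le a\sum_{t,i}p_i^t\beta_i^t. \tag{8}
$$

To bound this sum, we combine the witnesses into one point. Let $Z_1,\dots,Z_n$ be independent standard exponential variables. Let $t(i)$ be the index minimizing $Z_t/p_i^t$, with $t(i)=1$ if all $p_i^t$ vanish. Define $\tilde y_i=y_i^{t(i)}$. Since $Y$ is a product set, $\tilde y\in Y$.

For $S\in\mathcal S_i^t$, let $W_{t,S}$ be the event that $t(l)=t$ for all $l\in S$. Up to ties, this means that $Z_{t'}>Z_t\max_{l\in S}p_l^{t'}/p_l^t$ for all $t'\ne t$. Integrating over $Z_t$ gives

$$
\mathbb P(W_{t,S})=\Big(\sum_{t'}\max_{l\in S}\frac{p_l^{t'}}{p_l^t}\Big)^{-1}\ge\Big(\sum_{l\in S}\frac1{p_l^t}\Big)^{-1}\ge\frac{p_i^t}{j}, \tag{9}
$$

where the first inequality uses (7) and the second uses the choice of $i$.

On $W_{t,S}$ we have $\tilde y_S=y_S^t$, so $|H_S(\tilde y)|\ge A_S^t$. Thus, for every $i$,

$$
\Big(\sum_{S\ni i}H_S(\tilde y)^2\Big)^{1/2}
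\ge\sum_t\Big(\sum_{S\in\mathcal S_i^t}(A_S^t)^2\,\mathbb 1[W_{t,S}]\Big)^{1/2}
\ge\sum_{t:\,\beta_i^t>0}\frac1{\beta_i^t}\sum_{S\in\mathcal S_i^t}(A_S^t)^2\,\mathbb 1[W_{t,S}].
$$

The first inequality holds because only $t=t(i)$ can contribute. The second uses $\sqrt u\ge u/\beta$ for $0\le u\le\beta^2$. Summing over $i$, taking expectations and applying (9) yields $b\ge j^{-1}\sum_{t,i}p_i^t\beta_i^t$. Together with (8), this proves (6).

Now let $\Lambda$ be the compact convex set of probability vectors with all entries at least $1/(2N)$. Averaging the minimizer in (6) with the uniform vector gives a point of $\Lambda$ with objective at most $2jab$. The same holds if some $\mu_t$ vanish, since those arrays can be discarded. The objective is continuous and convex in $\lambda\in\Lambda$, and linear in $\mu$. By the minimax theorem, a single $\lambda\in\Lambda$ satisfies (5) for all of $A^1,\dots,A^n$.

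Each admissible array thus defines, through (5), a closed subset of $\Lambda$, and these subsets have the finite intersection property. By compactness they have a common point. ∎

## 3 Reweighted random masking

For a positive vector $w$, a *$w$-mask* is a random vector $\xi$ with independent coordinates, where $\xi_i=1/\pi_i$ with probability $\pi_i=\min\{1,w_i\}$ and $\xi_i=0$ otherwise. Then $\mathbb E\xi_i=1$ and $\operatorname{Var}(\xi_i)\le1/w_i$. A set of size $l$ has $\binom lj$ subsets of size $j$, so (4) implies

$$
\mathbb E\|\nabla^jg_x(\xi)-D^j\|_w^2\le\sum_{l=j+1}^k\binom lj\|D^l\|_w^2,\qquad0\le j\le k. \tag{10}
$$

Weights that control the levels above $j$ therefore allow us to estimate level $j$, up to its dependence on unread features. Lemma 3 then supplies weights for level $j$. Alternating between sampling and improving the sampling weights is also the principle of iterative row sampling for matrices [23].

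**Definition 1** (Reweighted random masking). Let $0<\rho\le1$, $w^{(k+1)}=\rho\mathbf 1$ and $\xi^{(k+1)}=0$. For $j=k,k-1,\dots,1$, perform the following steps.

1. Let $Y$ be the set of points that agree with $x$ on the support of $\xi^{(j+1)}$, and let $H(y)=\nabla^jg_y(\xi^{(j+1)})$ for $y\in Y$.
2. Choose $\lambda^{(j)}$ as in Lemma 3, with $a=K$ and $b=K\rho^{-(k-j)}$, by a fixed rule depending only on $Y$ and $H$.
3. Set $w^{(j)}=w^{(j+1)}+(\rho N/k)\lambda^{(j)}$.
4. Draw a fresh $w^{(j)}$-mask $\xi^{(j)}$ and read $x$ on its support.

The output is $f_{\mathrm{RRM}}(x)=g_x(\xi^{(1)})$.

All masks lie in $[0,1/\rho]^N$. The hypotheses of Lemma 3 in step 2 therefore follow from Lemma 2 and the locality property. Both $Y$ and $H$ are determined by features that have already been read.

**Theorem 4.** For every $x\in\Omega$, RRM uses $k$ rounds, reads at most $2k\rho N$ features in expectation, and satisfies $\mathbb Ef_{\mathrm{RRM}}(x)=f(x)$.

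*Proof.* Each of the $k$ updates adds total weight $\rho N/k$, so $\sum_iw_i^{(j)}\le2\rho N$ for all $j$. Given the past, each round therefore reads at most $2\rho N$ features in expectation. Unbiasedness follows by conditioning on $w^{(1)}$ and applying (4) with $S=\emptyset$. ∎

**Theorem 5.** For every $x\in\Omega$,

$$
\operatorname{Var}\big(f_{\mathrm{RRM}}(x)\big)\le\frac1N\Big(\frac{2^{14}k}{\rho}\Big)^k .
$$

*Proof.* Consider iteration $j$, and put $A_S=\min\{|D_S|,|H_S(x)|\}$ for $|S|=j$. Lemma 2 with $R=1$ gives $\|A\|_*\le\|D^j\|_*\le K$. Since $x\in Y$, the array $A$ is admissible. For $|S|=j$,

$$
\prod_{i\in S}w_i^{(j)}\ge\rho^j\prod_{i\in S}\Big(1+\frac Nk\lambda_i^{(j)}\Big)\ge\rho^j\,\frac Nk\,\lambda^{(j)}(S).
$$

Combining this with (5) gives

$$
\|A\|_{w^{(j)}}^2\le\frac{k}{N\rho^j}\cdot2jK^2\rho^{-(k-j)}\le\eta:=\frac{2k^2K^2}{N\rho^k}. \tag{11}
$$

We have $|D_S|\le A_S+|H_S(x)-D_S|$ and $w^{(j)}\ge w^{(j+1)}$. Hence

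$$
\|D^j\|_{w^{(j)}}^2\le2\eta+2\|H(x)-D^j\|_{w^{(j+1)}}^2. \tag{12}
$$

Let $u_j=\mathbb E\|D^j\|_{w^{(j)}}^2$. For $j=k$, the last term of (12) vanishes, because derivatives of order $k$ are constant. For $j<k$, we condition on $w^{(j+1)}$ and apply (10). Since $w^{(j+1)}\ge w^{(l)}$ for $l>j$, we obtain

$$
u_j\le2\eta+2\sum_{l>j}\binom lju_l,\qquad\text{and so}\qquad j!\,u_j\le2\eta\,k!+2\sum_{l>j}\frac{l!\,u_l}{(l-j)!}. \tag{13}
$$

We claim that $j!\,u_j\le2\eta\,k!\,4^{k-j}$. This holds for $j=k$. For $j<k$, it follows from (13) by downward induction, because

$$
1+2\cdot4^{k-j}(e^{1/4}-1)\le4^{k-j}\big(\tfrac14+0.57\big)\le4^{k-j}.
$$

Finally, Theorem 4 and (10) with $j=0$ give

$$
\operatorname{Var}\big(f_{\mathrm{RRM}}(x)\big)\le\sum_{l=1}^ku_l\le2\eta\,k!\,4^k(e^{1/4}-1)\le\eta\,k!\,4^k .
$$

The theorem follows from $2k^2k!\le(2k)^k$ and $8\cdot44^2\le2^{14}$. ∎

The exponent of $\rho$ comes from the product $ab$ in Lemma 3. Only the factor $b$ pays for the size of the mask, which is why every level in (11) contributes the same power $\rho^{-k}$. We now impose a hard budget and pass to the prediction loss.

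**Corollary 6.** For every bounded model $f$ of order $k$ and every $1\le B\le N$, there is a predictor with budget $B$ and at most $k$ rounds such that, for all $x\in\Omega$ and all labels $\theta\in[-1,1]$,

$$
\mathbb E\big(\hat f(x)-\theta\big)^2\le\big(f(x)-\theta\big)^2+(2^{19}k^2)^k\,\frac{N^{k-1}}{B^k}. \tag{14}
$$

*Proof.* Run RRM with $\rho=B/(12kN)$. If a mask has support of size at least $12\rho N=B/k$, stop before reading it and output zero. By Proposition 1(c), this happens with probability at most $k2^{-12\rho N}\le k/(12\rho N)$, and the loss is then at most one.

Without stopping, the expected loss is $(f(x)-\theta)^2+\operatorname{Var}(f_{\mathrm{RRM}}(x))$ by Theorem 4. By Theorem 5, the excess loss is therefore at most $2(2^{14}k/\rho)^k/N$. Substituting $\rho$ gives (14). ∎

Taking $\theta=f(x)$ proves the upper bound in (2), where all features are read if the stated budget exceeds $N$. Since (14) holds pointwise, it can be averaged over any data distribution, and $f$ may be the output of any training procedure. The measurability needed for averaging is automatic on countable domains. This includes finite tree ensembles, after each real feature is replaced by the index of its cell.

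## 4 A polynomial-time predictor

We do not know how to compute the weights of Lemma 3 efficiently. In this section, a greedy cover replaces them, at the price of a larger exponent.

Let $0<\rho<1$ and $v=1/\rho-1$. For $J\subseteq[N]$, a *$J$-mask* has $\xi_i=1$ for $i\in J$. Its other coordinates are independent, equal to $1/\rho$ with probability $\rho$ and to zero otherwise, so they have variance $v$. The following lemma is a form of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [24], and we include their replacement argument.

**Lemma 7.** Let $\xi$ be a $J$-mask and write $\|p\|^2=\mathbb Ep(\xi)^2$. Let $p$ be a multilinear polynomial of degree at most $k$ in the variables outside $J$. If $\|\partial_Tp\|\le\rho^{|T|}\|p\|$ for all $T$, then

$$
\mathbb P\big(|p(\xi)|\ge\tfrac12\|p\|\big)\ge\tfrac12\,144^{-k}.
$$

*Proof.* For $i\notin J$, the variable $\zeta=\xi_i-1$ satisfies $|\mathbb E\zeta^3|\le v/\rho$ and $\mathbb E\zeta^4\le v/\rho^2$. Let $\sigma$ be a uniform sign. Using $4|\alpha\beta^3|/\rho\le2\alpha^2\beta^2+2\beta^4/\rho^2$, we obtain

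$$
\mathbb E(\alpha+\beta\zeta)^4\le\alpha^4+8v\alpha^2\beta^2+\frac{3v}{\rho^2}\beta^4\le\mathbb E\big(\alpha+\beta\sqrt{2v}\,\sigma\big)^4+\frac{3v}{\rho^2}\beta^4 .
$$

Replace the variables $\xi_i$, one at a time, by $\xi_i'=1+\sqrt{2v}\,\sigma_i$. This gives

$$
\mathbb Ep(\xi)^4\le\sum_T\Big(\frac{3v}{\rho^2}\Big)^{|T|}\mathbb E\big(\partial_Tp(\xi')\big)^4\le36^k\sum_T\Big(\frac{3v}{\rho^2}\Big)^{|T|}\|\partial_Tp\|^4,
$$

where the last step uses Proposition 1(b) and $\mathbb E(\partial_Tp(\xi'))^2\le2^k\|\partial_Tp\|^2$. By the hypothesis and orthogonality, the right side is at most

$$
36^k\|p\|^2\sum_T(3v)^{|T|}\|\partial_Tp\|^2=36^k\|p\|^2\sum_U(4v)^{|U|}\big(\partial_Up(\mathbf 1)\big)^2\le144^k\|p\|^4 .
$$

The Paley–Zygmund inequality for $p(\xi)^2$ completes the proof. ∎

**Algorithm 1** (Greedy random masking). Set $\tau=\rho^{-k-1}/N$, $r=\lceil2\cdot144^k(k+1)\ln(2N)\rceil$ and $J=\emptyset$.

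1. For $j=k,k-1,\dots,1$:
   - Draw $r$ independent $J$-masks and read $x$ on their supports. Let $Y$ be the set of points that agree with all features read so far.
   - Call a set $S\subseteq[N]\setminus J$ of size $j$ *heavy* for a mask $\xi$ if $|\partial_Sg_y(\xi)|>\tau\rho^j$ for some $y\in Y$.
   - For each of the $r$ masks, greedily choose a maximal family of pairwise disjoint heavy sets. Add the elements of all chosen sets to $J$.
2. Draw a fresh $J$-mask $\xi$, read $x$ on its support, and output $g_x(\xi)$ clipped to $[-1,1]$.

**Theorem 8.** For every bounded model of order $k$ and every $0<\varepsilon\le1$, there is a predictor with mean squared error at most $\varepsilon^2$ on every input and budget

$$
C^k\,N\log(2N)\,(\varepsilon^2N)^{-2/(3k+1)},
$$

where $C$ is an absolute constant. Suppose that $k$ is fixed, and that $f$ is given by finite tables $f_S$ or as a sum of axis-aligned trees of depth at most $k$. Then the number of arithmetic operations is polynomial in $N$ and the size of the model.

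*Proof.* We first bound $|J|$ in Algorithm 1. Fix a mask in iteration $j$. The sets chosen for it are disjoint, so by locality a single $y\in Y$ witnesses that all of them are heavy. Each of their elements contributes more than $\tau\rho^j$ to $\|\nabla^jg_y(\xi)\|_*$. By Lemma 2, there are at most $K\rho^{-k}/\tau=K\rho N$ such elements. Thus $|J|\le krK\rho N$ at the end.

For $S$ disjoint from $J$ and a $J$-mask $\xi$, define $\kappa_J(S)\ge0$ by

$$
\kappa_J(S)^2=\mathbb E\big(\partial_Sg_x(\xi)\big)^2=\sum_{U\supseteq S,\ U\cap J=\emptyset}v^{|U\setminus S|}D_U^2 .
$$

This quantity does not increase as $J$ grows. We claim that, with probability at least $1-1/N$, after every iteration $j$,

$$
\kappa_J(S)\le2\tau\rho^{|S|}\qquad\text{whenever }S\cap J=\emptyset\text{ and }|S|\ge j. \tag{15}
$$

The inequality is trivial for $|S|>k$. Suppose that it holds for all sizes above $j$ at the start of iteration $j$, and that a set $S$ of size $j$ violates it. Then $p=\partial_Sg_x$, with the variables in $J$ fixed to one, satisfies the hypothesis of Lemma 7. Each mask therefore makes $S$ heavy, with witness $x$, with probability at least $\frac12 144^{-k}$. By maximality, a heavy set meets the updated $J$. Hence $S$ remains disjoint from $J$ with probability at most $(2N)^{-k-1}$. There are at most $(2N)^k$ sets of size at most $k$, and the claim follows.

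Suppose that (15) holds for $j=1$. Lemma 2 gives

$$
\sum_{i\notin J}\kappa_J(\{i\})\le\rho^{-(k-1)/2}\sum_{l=1}^k\|D^l\|_*\le kK\rho^{-(k-1)/2}.
$$

By (4), the final estimate before clipping has conditional mean $f(x)$ and conditional variance at most

$$
v\sum_{i\notin J}\kappa_J(\{i\})^2\le2\tau\sum_{i\notin J}\kappa_J(\{i\})\le\frac{2kK}{N}\rho^{-(3k+1)/2}.
$$

Clipping does not increase the error, and failure of (15) contributes at most $4/N$.

To obtain a hard budget, stop and output zero if the total number of successful Bernoulli draws exceeds $6(kr+1)\rho N$. By Proposition 1(c), this has probability at most $1/(\rho N)$. The mean squared error is then at most $(2kK+5)\rho^{-(3k+1)/2}/N$, and the budget is $\big(6(kr+1)+krK\big)\rho N$. The stated bound follows on taking

$$
\rho=\Big(\frac{2kK+5}{\varepsilon^2N}\Big)^{2/(3k+1)},
$$

or on reading all features if this number is at least one.

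For the running time, there are at most $(2N)^k$ sets to test for each mask. By locality, a test enumerates only the values of $y_S$ and evaluates (3). With alphabets of size at most $q$, there are at most $q^k$ such values. For trees, $q$ is replaced by the largest number of cells into which the thresholds divide one feature. Each coefficient in (3) requires at most $2^k$ evaluations of $f$. ∎

## 5 Lower bounds

Both constructions below use finite domains. After the values of each feature are labeled by consecutive integers, a model of order $k$ is a linear combination of products of at most $k$ threshold indicators. It therefore extends to a sum of depth-$k$ trees on $\mathbb R^N$ with the same range, and the lower bounds apply to tree ensembles. Since we bound the average error under a fixed input distribution, it suffices to consider deterministic predictors that never read a feature twice.

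### 5.1 Number of features

**Theorem 9.** Let $N\ge4k$ and $0<\varepsilon\le1/8$. There are a bounded model $f$ of order $k$ with $N$ features and a distribution of $x$ such that every predictor with budget

$$
B\le\frac1{2^{16}k}\min\{N,\varepsilon^{-2/k}N^{1-1/k}\} \tag{16}
$$

satisfies $\mathbb E(\hat f(x)-f(x))^2>\varepsilon^2$.

*Proof.* We hide a sign in a sparse layered codeword, show that a bounded function of order $k$ recovers it, and then average independent copies.

*The code.* Let $n\ge4$ be a power of two, and let $L\ge1$ be the least power of two with $4L^k\ge n$. Put

$$
m=\frac n{4L},\qquad\omega_l=\min\{L^{l-1},m\}\quad(1\le l\le k).
$$

Since $L\le n/4$, these are positive integers dividing $n$. Also $\omega_k=m$ and $m\ge\frac12(n/4)^{1-1/k}$.

There are $k$ layers of $n$ features. Layer $l$ is divided into blocks of size $\omega_l$, and each of its features has *weight* $\omega_l$. For a large integer $Q$, the alphabet of layer $l<k$ is $\{\bot\}\cup[Q^{\omega_l}]$. The alphabet of layer $k$ is $\{\bot\}\cup([Q^m]\times\{-1,1\})$.

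For each *secret* $s\in[Q^m]$, choose one uniformly random *active* feature in every block. Give each active feature in a layer $l<k$ a uniformly random symbol from $[Q^{\omega_l}]$. All these choices are independent. For $\sigma\in\{-1,1\}$, the word $x(s,\sigma)$ carries these symbols, carries $(s,\sigma)$ at the active features of layer $k$, and equals $\bot$ elsewhere.

Two secrets *share* a feature in a layer $l<k$ if it is active for both with the same symbol. A *view* is an assignment of values to some of the features. It is *light* if its features with values other than $\bot$ have total weight less than $m$. In particular, a light view contains no active feature of layer $k$. Let $\mathbb P_0$ be the law of $x(1,1)$ over the random construction. We show that, for large $Q$, some outcome has the following two properties.

- **(P1)** Every nonempty set of at most $n$ secrets has a member whose features shared with the other members have total weight at most $2m$.
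- **(P2)** For every light view, the fraction of secrets consistent with it is at least half of its probability under $\mathbb P_0$.

For (P1), we use the count of coincidences familiar from list decoding of generic codes [25]. Condition on all active positions, and fix $t\le n$ secrets. At each feature of a layer $l<k$, partition those secrets that are active there according to their symbols. Let $\Delta$ be the sum of $\omega_l(|G|-1)$ over all these features and all classes $G$. A prescribed collection of partitions occurs with probability at most $Q^{-\Delta}$. The number of such collections is bounded in terms of $n$ and $k$, and there are at most $Q^{mt}$ choices of the secrets. Hence, with probability $1-O_{n,k}(1/Q)$, we have $\Delta\le mt$ for all $t\le n$ and all choices. The shared weights of the $t$ secrets add up to at most $2\Delta$, because $|G|\le2(|G|-1)$ when $|G|\ge2$. This gives (P1).

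For (P2), a light view has $\mathbb P_0$-probability either zero or at least $\gamma Q^{-(m-1)}$, where $\gamma>0$ depends only on $n$ and $k$. The number of consistent secrets is binomial with $Q^m$ trials. By Proposition 1(c), (P2) fails for a given view with probability at most $e^{-\gamma Q/8}$. There are at most $3^{kn}Q^{m-1}$ light views, so (P2) also holds with probability tending to one. We fix a code with both properties.

*The model.* For an arbitrary input $x$, say that $s$ *matches* a feature if the feature is active for $s$ and $x$ carries the symbol of $s$ there. Either sign is allowed in layer $k$. Let $a_l(s)\in[0,1]$ be $\omega_l/n$ times the number of features of layer $l$ matched by $s$. Let $\tilde a_k(s)$ be the same count in layer $k$, with each feature counted with the sign it carries. Define

$$
h(x)=\sum_sa_1(s)\cdots a_{k-1}(s)\,\tilde a_k(s).
$$

Each factor is a sum of functions of single features, so $h$ has order $k$. Moreover, $h(x(s,\sigma))=\sigma$.

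We claim that $|h|\le2$ everywhere. Fix $x$. Only the secrets with $a_k(s)>0$ contribute, and there are at most $n$ of them. Remove these one at a time, always taking a secret supplied by (P1). A feature matched by $s$ is *borrowed* if it is also matched by a secret removed later, and is *owned* by $s$ otherwise. Write $a_l=a_l'+a_l''$ for the owned and borrowed parts.

Borrowed features are shared, so $a_l''(s)\le2m/n=1/(2L)$. A symbol in layer $k$ names its secret, so $a_k''(s)=0$. Each feature has at most one owner, so $\sum_sa_l'(s)\le\omega_l$. Expanding the product according to its first owned factor gives

$$
|h(x)|\le\sum_s\prod_{l=1}^ka_l(s)\le\sum_s\sum_{l=1}^ka_1''(s)\cdots a_{l-1}''(s)\,a_l'(s)\le\sum_{l=1}^k\frac{\omega_l}{(2L)^{l-1}}\le2,
$$

where $s$ runs over the contributing secrets.

*One copy.* Consider a decision tree that reads at most $m/4$ features, and first draw its input from $\mathbb P_0$. Fix a block of size $\omega$ and condition on all other blocks. Until it finds the active feature, the tree examines a fixed list of $t\le\omega$ positions in this block. The expected weight found in the block is $\omega\cdot t/\omega=t$. The expected number of reads in the block is at least

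$$
\sum_{u=1}^t\Big(1-\frac{u-1}\omega\Big)\ge\frac t2 .
$$

Summing over blocks, the expected weight found is at most $m/2$. The final view is therefore light with probability at least $1/2$. Applying (P2) to each leaf with a light view, we conclude that on $x(s,\sigma)$, with $s$ and $\sigma$ uniform and independent, the final view is light with probability at least $1/4$.

*Many copies.* Take $M$ disjoint copies with independent inputs $x^c=x(s_c,\sigma_c)$, and let

$$
f=\frac1{2M}\sum_{c=1}^Mh(x^c).
$$

This is a bounded model of order $k$, and on these inputs it equals $(2M)^{-1}\sum_c\sigma_c$. Suppose that $B\le Mm/32$.

Fixing the other copies turns the predictor into a decision tree on copy $c$. Its view of that copy, truncated after $\lfloor m/4\rfloor$ reads, is thus light with probability at least $1/4$. At most $4B/m\le M/8$ copies receive more reads than this. So the expected number of copies with a light final view is at least $M/8$.

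Given everything that was read, the copies remain independent, and $\sigma_c$ is uniform in each copy with a light view. Each such copy contributes $1/(4M^2)$ to the conditional variance of $f$. Hence

$$
\mathbb E(\hat f-f)^2\ge\frac1{32M}. \tag{17}
$$

Finally, let $M=\lfloor\min\{1/(64\varepsilon^2),N/(4k)\}\rfloor\ge1$. Let $n\ge4$ be the largest power of two not exceeding $N/(kM)$, and add unused features to reach $N$. Then

$$
Mm\ge\frac M2\Big(\frac N{8kM}\Big)^{1-1/k}\ge\frac{M^{1/k}N^{1-1/k}}{16k}\ge\frac{\min\{N,\varepsilon^{-2/k}N^{1-1/k}\}}{2^{11}k}.
$$

Thus (16) implies $B\le Mm/32$, and the right side of (17) is at least $2\varepsilon^2$. ∎

Theorem 9 completes the proof of (2). With the noiseless label $\theta=f(x)$, it also shows that (14) is sharp. For fixed $k$ and $1\le B\le N/(2^{16}k)$, the worst-case excess squared risk caused by a test-time budget of $B$ features is

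$$
\Theta_k\Big(\min\Big\{1,\frac{N^{k-1}}{B^k}\Big\}\Big).
$$

The lower bound allows the predictor to know both the model and the data distribution, so additional training data cannot remove it.

### 5.2 Number of rounds

The standard pointer-chasing construction [26] shows that the $k$ rounds of RRM are all needed.

**Theorem 10.** For $2\le k\le N$, there are a bounded model of order $k$ and an input distribution on which every predictor with budget $B$ and at most $k-1$ rounds has mean squared error at least $1-B/\lfloor N/k\rfloor$.

*Proof.* Let $n=\lfloor N/k\rfloor$, and index $kn$ of the features by $(l,i)\in[k]\times[n]$. Their values are independent and uniform, in $[n]$ for $l<k$ and in $\{-1,1\}$ for $l=k$. Put $i_1=1$, $i_{l+1}=x_{l,i_l}$ and $f(x)=x_{k,i_k}$. Summing over the possible paths shows that $f$ has order $k$.

Let $t_l$ be the round in which feature $(l,i_l)$ is read, with $t_l=\infty$ if it is never read. If $t_k<\infty$, then for some $l\ge2$ we have $t_l<\infty$ and $t_l\le t_{l-1}$. Otherwise $t_1<\dots<t_k\le k-1$, which is impossible.

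Fix $l\ge2$, and condition on all features except $(l-1,i_{l-1})$, whose location is determined by the earlier layers. Its value $i_l$ is uniform. The features read up to and including round $t_{l-1}$ do not depend on this value. Therefore the probability that $t_l<\infty$ and $t_l\le t_{l-1}$ is at most $1/n$ times the expected number of reads in layer $l$. Summing over $l$ gives $\mathbb P(t_k<\infty)\le B/n$.

When $t_k=\infty$, flipping $x_{k,i_k}$ flips $f$ and leaves the output unchanged. The conditional mean squared error on this event is thus at least one. ∎

## 6 Conclusion

Boundedness and low interaction order are enough to make a model predictable from a vanishing fraction of its features, whatever their domains. For fixed order $k$, the optimal budget is $\Theta_k(\min\{N,\varepsilon^{-2/k}N^{1-1/k}\})$. RRM attains it in $k$ rounds, which is the least number that permits a sublinear budget. The guarantees require boundedness on the whole product domain, and we have not optimized the constants.

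Two questions remain open. The two sides of (2) differ by a factor $O(k^3)$, which matters when $k$ grows with $N$. Also, our polynomial-time predictor has exponent $1-2/(3k+1)$, and we do not know whether the optimal exponent $1-1/k$ can be attained in polynomial time over large feature domains.
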